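# Computational Complexity Certification of the Dual Fast Gradient Method Without Bounding the Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider strongly convex quadratic programs over a compact convex set, with equality constraints whose right hand side is affine in $p$ parameters. Richter, Morari and Jones certified the dual fast gradient method for such problems in terms of a worst-case multiplier norm $\Delta_d$, which they had to overestimate. We give a certificate that does not use $\Delta_d$ and never exceeds the larger of six and their bound with the *exact* $\Delta_d$. It requires a compact convex parameter set of radius $D$ on which the optimal value has a known Lipschitz constant $G$. For fixed $p$ and accuracy $\epsilon$, it is obtained from $O((1+GD/\epsilon)^{p/2})$ convex programs, up to a logarithmic factor. The exponent $p/2$ is optimal under the strong exponential time hypothesis, and $\Delta_d$ itself is NP-hard to approximate even for $p=1$. For an accelerated primal-dual variant and a polytopic parameter set, we also certify the actual worst-case iteration count, up to an arbitrarily small relative change in $\epsilon$.

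## I. INTRODUCTION

In linear model predictive control (MPC), one member of a family of convex quadratic programs is solved in each sampling period. The members differ only in the measured state. Before the controller is put into operation, one needs a number of solver iterations that suffices for all admissible states. Such a certificate should be small, since it limits the sampling rate, and it should be computable with reasonable effort.

Richter, Morari and Jones [1] treated state and input constraints by relaxing the dynamics and applying Nesterov's fast gradient method [2] to the dual problem. Their iteration bound grows linearly with the worst-case norm $\Delta_d$ of a smallest Lagrange multiplier. In their example, the computable estimate of $\Delta_d$ gave bounds more than three orders of magnitude above the observed counts. A sampled value of $\Delta_d$ left about one order of magnitude, but carried no guarantee.

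Later work has faced the same choice. Either the multipliers are overestimated, with no control of the loss, or a nonconvex problem is solved globally, at a cost that may be exponential in the number of constraints. We show that this choice can be avoided when the number of parameters is small.

### Problem Setup and Notation

We study the parametric problem

$$f^*(y)\triangleq\min_{z\in\mathbb K}\ f(z)=\tfrac12z^THz+g^Tz\quad\text{s.t.}\quad Az=b(y)\triangleq By+b_0, \tag{1}$$

where $\mathbb K\subset\mathbb R^n$, $A\in\mathbb R^{m\times n}$ and $y\in\mathbb Y\subset\mathbb R^p$. The Euclidean and spectral norms are written $\|\cdot\|$, and $\|z\|_H^2\triangleq z^THz$. The closed ball with center $y_c$ and radius $D$ is $\mathbb B[y_c;D]$.

### Contribution and Outline

Under the assumptions of Section III we obtain three results.

1) Theorem 2 computes a certificate for the unchanged algorithm of [1]. Apart from a floor of six iterations, it is never larger than the bound of [1] with the exact $\Delta_d$, and it can be smaller by an arbitrary factor. For rational polytopic data and fixed $p$, the computation is polynomial in the input length and in $GD/\epsilon$.

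2) Theorem 3 shows that the exponent $p/2$ of this computation cannot be lowered unless the strong exponential time hypothesis (SETH) fails, even if a loss of a factor $2^n$ is accepted.

3) Theorem 4 also removes the conservatism of the convergence estimate. For an accelerated primal-dual method and a polytope $\mathbb Y$, it returns a count between the actual worst-case counts for the accuracies $\epsilon$ and $(1-\eta)\epsilon$, for any chosen $\eta\in(0,1)$.

The offline effort is exponential in $p$, and the worst-case order $\epsilon^{-1/2}$ of the online method is unchanged. Section II reviews earlier work, Section III states the assumptions, and Section IV contains the results and proofs. Section V applies them to MPC.

## II. LAGRANGE RELAXATION AND RELATED WORK

Relaxing the equality constraint of (1) gives the dual function

$$d(\lambda;y)\triangleq\min_{z\in\mathbb K}f(z)+\lambda^T(Az-b(y)).$$

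For positive definite $H$ the minimizer $z^*(\lambda)$ is unique. The gradient $\nabla d(\lambda;y)=Az^*(\lambda)-b(y)$ has the Lipschitz constant $L^*=\|AH^{-1/2}\|^2$ [1, Theorems 1 and 4]. Throughout, we fix a positive $L\ge L^*$ and put

$$\theta_0=1,\qquad\theta_{i+1}=\tfrac12\big(1+\sqrt{1+4\theta_i^2}\big),$$

so that $\theta_{i+1}^2-\theta_{i+1}=\theta_i^2$. Algorithm 1 is the method of [1], where $\alpha_i=1/\theta_{i+1}$. It is indexed so that $\lambda_i$ results from $i$ gradient evaluations.

**Algorithm 1** Fast Gradient Method for the Dual Problem

Start with $\lambda_0=\mu_0=0$. For $i=1,2,\dots$:

1. $\lambda_i=\mu_{i-1}+\frac1L\nabla d(\mu_{i-1};y)$
2. $\mu_i=\lambda_i+\frac{\theta_i-1}{\theta_{i+1}}(\lambda_i-\lambda_{i-1})$

Let $\Lambda^*(y)$ be the set of maximizers of $d(\cdot;y)$, and let

$$\Delta_d\triangleq\sup_{y\in\mathbb Y}\ \inf_{\lambda\in\Lambda^*(y)}\|\lambda\|\in[0,\infty].$$

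*Theorem 1 ([1, Theorem 3]):* If $\Delta_d<\infty$, then $\lambda_i$ is $\epsilon$-optimal for the dual problem for all $y\in\mathbb Y$ and all

$$i\ge i_\Delta\triangleq\max\Big\{\Big\lceil2\sqrt{L/\epsilon}\,\Delta_d-2\Big\rceil,0\Big\}.$$

For polytopic sets, [1, Corollary 2] bounds $\Delta_d$ by a quotient $\bar v_{\max}/\tilde r_{\min}$. The numerator bounds the variation of the linearized cost over $\mathbb K$, and the denominator is the radius of a ball around $b(y)$ inside $A\mathbb K$. The smallest bound of this type is investigated in [3]. Giselsson [4] estimates the multipliers from Slater points, and Patrinos and Bemporad [5] bound them through a mixed-integer program. The optimized gradient method [6] lowers the leading factor $2$ of Theorem 1 to $1$, which is optimal for general smooth convex minimization [7].

The worst-case performance of a first order method on a given parametric family can also be verified directly. This is NP-hard in general [8], and is done by semidefinite relaxation [8] or by mixed-integer programming [9]. Exact certificates for active-set methods rest on a partition of the parameter set [10]. To the best of our knowledge, no earlier procedure is guaranteed to match $i_\Delta$ in time polynomial in the input length and in $GD/\epsilon$, even for $p=1$.

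We use several known ideas. Inequalities between dual values and penalized primal values go back to Nesterov's excessive gap technique [11]; see also [12]. Our grid is a version of Dudley's approximation of convex bodies [13], and related counts occur for approximate solution paths [14] and for cutting-plane models [15]. Differences of Moreau envelopes are studied in [16], [17]. Li, Liu and You [18] combine tent maps with an embedding of piecewise affine circuits into quadratic programs. They show in this way that the Lipschitz constant of a solution map is hard to approximate for one parameter. Our lower bound uses the same two devices, with weights chosen to give the sharp exponent. Algorithm 2 below is a variant of the accelerated method of Chambolle and Pock [19].

## III. GENERAL ASSUMPTIONS AND DEFINITIONS

We keep the terminology of [1]. By Lemma 1 below, the dual supremum equals $f^*(y)$.

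*Definition 1 (Dual $\epsilon$-Solution):* A vector $\lambda$ is a dual $\epsilon$-solution at $y$ if $f^*(y)-d(\lambda;y)\le\epsilon$.

*Definition 2 (Lower Iteration Bound):* An integer $i_{\min}$ is a lower iteration bound if $\lambda_i$ is a dual $\epsilon$-solution for all $i\ge i_{\min}$ and all $y\in\mathbb Y$.

The following assumptions hold in the rest of the paper.

*Assumption 1:* $H$ is positive definite, and $\mathbb K$ is compact and convex.

*Assumption 2:* $\mathbb Y\subseteq\mathbb B[y_c;D]$ is nonempty, compact and convex, $D>0$, and (1) is feasible for every $y\in\mathbb Y$.

*Assumption 3:* A Lipschitz constant $G>0$ of $f^*$ on $\mathbb Y$ is known.

*Assumption 4:* The minimizations over $\mathbb K$ in the online algorithms are carried out exactly.

*Remark 1:* The vector $-B^T\lambda$ is a subgradient of $f^*$ at $y$ for every $\lambda\in\Lambda^*(y)$. Hence, in the setting of [1, Corollary 2], Assumptions 1–3 hold with any positive $G\ge\|B\|\bar v_{\max}/\tilde r_{\min}$. Section V gives another choice. A crude $G$ increases the offline effort but does not weaken the guarantee on the certificate.

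## IV. COMPUTATION OF A LOWER ITERATION BOUND FROM OPTIMAL VALUES

We first bound the dual error by a difference of two convex functions of the parameter, and then maximize this difference to a prescribed tolerance. The last two subsections treat the optimality of this procedure and the actual iteration count.

### A. Bounding the Dual Error by a Penalty Function

For $\rho>0$ let

$$f_\rho(y)\triangleq\min_{z\in\mathbb K}f(z)+\frac\rho2\|Az-b(y)\|^2 .$$

*Lemma 1:* The function $f_\rho$ is convex and continuous. As $\rho\to\infty$ it increases to $f^*$, uniformly on $\mathbb Y$, and

$$f^*(y)-f_\rho(y)\le\frac{\Delta_d^2}{2\rho}\qquad\forall y\in\mathbb Y. \tag{2}$$

The maximizer $\bar\lambda$ of $d(\lambda;y)-\|\lambda\|^2/(2\rho)$ satisfies

$$\nabla d(\bar\lambda;y)=\frac{\bar\lambda}\rho,\qquad d(\bar\lambda;y)-\frac{\|\bar\lambda\|^2}{2\rho}\ge f_\rho(y). \tag{3}$$

*Proof:* The function $f_\rho$ is a finite partial minimum of a jointly convex function. It is nondecreasing in $\rho$ and at most $f^*$. As $\rho\to\infty$, every cluster point of its minimizers is feasible for (1), so $f_\rho(y)\to f^*(y)$. Dini's theorem makes the convergence uniform.

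The first part of (3) is the optimality condition. Inserting $\bar\lambda=\rho(Az^*(\bar\lambda)-b(y))$ turns the left hand side of the second part into the penalized cost of $z^*(\bar\lambda)$. This proves (3) and, with weak duality, $\sup_\lambda d(\lambda;y)=f^*(y)$.

Finally, let $\lambda\in\Lambda^*(y)$, $z\in\mathbb K$ and $r=Az-b(y)$. Then

$$f(z)+\frac\rho2\|r\|^2\ge f(z)+\lambda^Tr-\frac{\|\lambda\|^2}{2\rho}\ge f^*(y)-\frac{\|\lambda\|^2}{2\rho},$$

which gives (2). ■

We also cover the optimized gradient method [6]. It starts from $\lambda_0=\mu_0=u_0=0$ and, with $r_i=\nabla d(\mu_i;y)$, sets

$$\lambda_{i+1}=\mu_i+\frac{r_i}L,\quad u_{i+1}=u_i+\frac{2\theta_ir_i}L,\quad\mu_{i+1}=\lambda_{i+1}+\frac{u_{i+1}-\lambda_{i+1}}{\theta_{i+1}}. \tag{4}$$

The next proof evaluates the usual potentials [20], [21] at $\bar\lambda$ instead of at a Lagrange multiplier.

*Lemma 2:* For all $y\in\mathbb Y$ we have $d(\lambda_i;y)\ge f_{\rho_i}(y)$ in each of the following cases:

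(a) Algorithm 1, with $i\ge6$ and $\rho_i=(i+2)^2/(6L)$;

(b) method (4), with $i\ge1$ and $\rho_i=i^2/(2L)$.

*Proof:* We drop $y$ and write $v^+=v+\nabla d(v)/L$. By [2, Theorem 2.1.5],

$$\begin{aligned}d(v)&\le d(\mu)+\nabla d(\mu)^T(v-\mu)-\tfrac1{2L}\|\nabla d(v)-\nabla d(\mu)\|^2,\\ d(\mu^+)&\ge\tilde d(\mu)\triangleq d(\mu)+\tfrac1{2L}\|\nabla d(\mu)\|^2.\end{aligned} \tag{5}$$

Let $\bar\lambda$ be as in (3), for a $\rho$ chosen below, and put $\bar r=\bar\lambda/\rho$.

(a) Define $u_i=\lambda_{i-1}+\theta_i(\lambda_i-\lambda_{i-1})$ and

$$E_i=\theta_i^2\big(d(\bar\lambda)-d(\lambda_i)\big)+\tfrac L2\|u_i-\bar\lambda\|^2 .$$

From (5) we have $d(v)-d(\lambda_{i+1})\le\frac L2(\|v-\mu_i\|^2-\|v-\lambda_{i+1}\|^2)$. Choose $v=\lambda_i+(\bar\lambda-\lambda_i)/\theta_{i+1}$, so that

$$v-\mu_i=\frac{\bar\lambda-u_i}{\theta_{i+1}},\qquad v-\lambda_{i+1}=\frac{\bar\lambda-u_{i+1}}{\theta_{i+1}} .$$

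Concavity and multiplication by $\theta_{i+1}^2$ yield $E_{i+1}\le E_i$ for $i\ge1$.

With $r_0=\nabla d(0)$ we have $u_1=\theta_1r_0/L$. Using (5) at $\mu=0$ and $\theta_1^2-\theta_1=1$,

$$\begin{aligned}E_1&\le r_0^T\bar\lambda-\frac{\theta_1^2}{2L}\|r_0-\bar r\|^2+\frac L2\|\bar\lambda\|^2\\&\le\bar r^T\bar\lambda+\frac L2(1+\theta_1^{-2})\|\bar\lambda\|^2\le\Big(\frac1\rho+0.7L\Big)\|\bar\lambda\|^2 .\end{aligned}$$

By (3), $d(\lambda_i)\ge f_\rho$ therefore holds whenever $\theta_i^2\ge2+1.4L\rho$. Since $\theta_{i+1}\ge\theta_i+\frac12$, we have $\theta_i\ge(i+\sqrt5)/2$ for $i\ge1$. The claim follows from $(i+\sqrt5)^2/4\ge2+\frac7{30}(i+2)^2$, which holds for $i\ge6$.

(b) The first line of (5) is equivalent to $\tilde d(v)\le\tilde d(\mu)+\nabla d(\mu)^T(v^+-\mu^+)$. Take $\mu=\mu_i$. Add this inequality for $v=\bar\lambda$ with weight $2\theta_i$ and for $v=\mu_{i-1}$ with weight $2\theta_{i-1}^2$, where $\theta_{-1}=0$. As $\theta_i\mu_i=(\theta_i-1)\lambda_i+u_i$, we get

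$$\begin{aligned}&2\theta_i^2\big(\tilde d(\bar\lambda)-\tilde d(\mu_i)\big)-2\theta_{i-1}^2\big(\tilde d(\bar\lambda)-\tilde d(\mu_{i-1})\big)\\&\quad\le2\theta_ir_i^T\Big(\bar\lambda^+-u_i-\frac{\theta_ir_i}L\Big)=\frac L2\big(\|u_i-\bar\lambda^+\|^2-\|u_{i+1}-\bar\lambda^+\|^2\big).\end{aligned}$$

Summation gives $d(\lambda_i)\ge\tilde d(\mu_{i-1})\ge\tilde d(\bar\lambda)-L\|\bar\lambda^+\|^2/(4\theta_{i-1}^2)$. For $\rho=(2\theta_{i-1}^2-1)/L$, the last expression equals $d(\bar\lambda)-\|\bar\lambda\|^2/(2\rho)$. Now use (3) and $\theta_{i-1}\ge(i+1)/2$, which implies $\rho\ge\rho_i$. ■

### B. Computing the Certificate

It remains to bound $f^*-f_\rho$ on $\mathbb Y$. A Lipschitz argument on a grid in $\mathbb Y$ would need a spacing of order $\epsilon$. A spacing of order $\sqrt\epsilon$ suffices if the parameter is left free and only drawn towards the grid point. Put $\gamma=D/G$ and define the Moreau envelope

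$$\mathcal M[\phi](w)\triangleq\min_{y\in\mathbb Y}\phi(y)+\frac1{2\gamma}\|y-w\|^2 .$$

*Lemma 3:* Let $\psi$ be continuous on $\mathbb Y$. Let every point of $\mathbb B[y_c;2D]$ be within distance $h$ of the finite set $\mathbb W$. Then

$$0\le\max_{y\in\mathbb Y}\,(f^*-\psi)(y)-\max_{w\in\mathbb W}\big(\mathcal M[f^*]-\mathcal M[\psi]\big)(w)\le\frac{h^2}{2\gamma}.$$

*Proof:* If $f^*\le\psi+c$ on $\mathbb Y$, then $\mathcal M[f^*]\le\mathcal M[\psi]+c$. This is the left inequality.

For the right one, fix $y\in\mathbb Y$. The function $\min_{y'\in\mathbb Y}f^*(y')+G\|\cdot-y'\|$ is a convex, $G$-Lipschitz extension of $f^*$ from $\mathbb Y$ to $\mathbb R^p$. Let $v$ be one of its subgradients at $y$. As $\|v\|\le G$, some $w\in\mathbb W$ satisfies $\|w-y-\gamma v\|\le h$. Hence

$$\begin{aligned}\mathcal M[f^*](w)&\ge f^*(y)+\min_{y'\in\mathbb R^p}\Big\{v^T(y'-y)+\frac{\|y'-w\|^2}{2\gamma}\Big\}\\&=f^*(y)+\frac{\|w-y\|^2-\|w-y-\gamma v\|^2}{2\gamma}.\end{aligned}$$

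Subtract $\mathcal M[\psi](w)\le\psi(y)+\|w-y\|^2/(2\gamma)$. ■

Fix $\eta\in(0,1)$ and put $h=\sqrt{2\gamma\eta\epsilon}$. Take a cubic lattice whose spacing is between $0.98$ and $1$ times $2h/\sqrt p$; this range permits a rational choice. Let $\mathbb W$ be its intersection with $\mathbb B[y_c;2D+h]$. Then $\mathbb W$ has the covering property of Lemma 3.

The lattice cubes centered at $\mathbb W$ lie in $\mathbb B[y_c;2D+2h]$, and the unit ball has volume at most $(2\pi e/p)^{p/2}$. Comparing volumes gives

$$|\mathbb W|\le\Big(\frac{\sqrt{2\pi e}\,(D+h)}{0.98\,h}\Big)^p\le\Big(5+3\sqrt{\frac{GD}{\eta\epsilon}}\Big)^p. \tag{6}$$

The required envelopes are values of convex programs in $(z,y)$:

$$\mathcal M[f^*](w)=\min_{z\in\mathbb K,\,y\in\mathbb Y}\Big\{f(z)+\frac{\|y-w\|^2}{2\gamma}\ \Big|\ Az=b(y)\Big\}, \tag{7}$$

$$\mathcal M[f_\rho](w)=\min_{z\in\mathbb K,\,y\in\mathbb Y}f(z)+\frac{\|y-w\|^2}{2\gamma}+\frac\rho2\|Az-b(y)\|^2. \tag{8}$$

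We can now state the main result.

*Theorem 2:* Let Assumptions 1–4 hold and let $\rho_i=(i+2)^2/(6L)$. Define $\hat\imath$ as the smallest integer $i\ge6$ with

$$\mathcal M[f^*](w)-\mathcal M[f_{\rho_i}](w)\le(1-\eta)\epsilon\qquad\forall w\in\mathbb W. \tag{9}$$

(i) $\hat\imath$ is finite and is a lower iteration bound for Algorithm 1.

(ii) $\hat\imath\le i$ for every $i\ge6$ with $\max_{\mathbb Y}(f^*-f_{\rho_i})\le(1-\eta)\epsilon$. In particular,

$$\hat\imath\le\max\Big\{6,\Big\lceil\sqrt{\frac{3L}{(1-\eta)\epsilon}}\,\Delta_d-2\Big\rceil\Big\},$$

so that $\hat\imath\le\max\{6,i_\Delta\}$ whenever $\eta\le\frac14$.

(iii) $\hat\imath$ is found from at most $2|\mathbb W|(1+\log_2\hat\imath)$ programs (7) and (8), with $|\mathbb W|$ bounded by (6).

(iv) Let $\mathbb K$ and $\mathbb Y$ be polytopes given by inequalities, and let all data, including $L,G,D,\epsilon$, be rational of total length $\ell$. For fixed $p$ and $\eta=\frac14$, the bound $\hat\imath$ is computable in time $(1+GD/\epsilon)^{p/2}\operatorname{poly}(\ell)$.

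*Proof:* The left inequality of Lemma 3 gives the first claim of (ii), and (2) gives the rest. The uniform convergence in Lemma 1 then shows that $\hat\imath$ is finite.

For $i\ge\hat\imath$ and $y\in\mathbb Y$, Lemmas 2 and 3 give

$$f^*(y)-d(\lambda_i;y)\le f^*(y)-f_{\rho_{\hat\imath}}(y)\le(1-\eta)\epsilon+\frac{h^2}{2\gamma}=\epsilon,$$

which proves (i).

Condition (9) is monotone in $i$. Doubling followed by bisection finds $\hat\imath$ with at most $2\log_2\hat\imath+1$ tests, and (7) is solved once per grid point. This proves (iii).

In case (iv), programs (7) and (8) are rational convex quadratic programs, which can be solved exactly in polynomial time [22]. It remains to bound $\log\hat\imath$. Let $z^*$ solve (1), and let the rows of $F$ be the normals of the constraints of $\mathbb K$ active at $z^*$. The optimality system

$$A^T\lambda+F^T\nu=-(Hz^*+g),\qquad\nu\ge0,$$

is solvable. By Cramer's rule, a basic solution has norm at most $2^{\operatorname{poly}(\ell)}\|Hz^*+g\|$. Since $z^*$ lies in the polytope $\mathbb K$, we obtain $\Delta_d\le2^{\operatorname{poly}(\ell)}$. By (ii), $\log\hat\imath\le\operatorname{poly}(\ell)$. ■

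*Corollary 1:* Let $\rho_i=i^2/(2L)$. The smallest $i\ge1$ satisfying (9) is a lower iteration bound for method (4). It is computable with the effort stated in Theorem 2 and is at most $\max\{1,\lceil\sqrt{L/((1-\eta)\epsilon)}\,\Delta_d\rceil\}$.

*Proof:* Use part (b) of Lemma 2 in the preceding proof. ■

*Remark 2:* The ratio $i_\Delta/\hat\imath$ can be arbitrarily large. Minimize $\frac12\|z\|^2+z_2$ over the unit disc subject to $z_1=y$, with $\mathbb Y=[0,\bar y]$ and $\bar y<1$. Then $f^*(y)=\frac12-\sqrt{1-y^2}$, and $\Delta_d=\bar y/\sqrt{1-\bar y^2}$ tends to infinity as $\bar y\to1$. By Dini's theorem, $f_\rho\to f^*$ uniformly on $[0,1]$. Theorem 2(ii) therefore bounds $\hat\imath$ independently of $\bar y$.

### C. Optimality of the Exponent

Call a procedure *competitive* if, for each instance as in Theorem 2(iv), it returns a lower iteration bound for Algorithm 1 that is at most $2^n\max\{6,i_\Delta\}$. The procedure of Theorem 2 achieves this without the factor $2^n$.

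SETH [23] implies that, for every $c<1$, satisfiability of CNF formulas with $n_v$ variables and $C$ clauses cannot be decided in time $2^{cn_v}\operatorname{poly}(n_v,C)$.

*Theorem 3:* Fix $p\ge1$ and $0<\beta\le p/2$. Unless SETH fails, no competitive procedure runs in time $(1+GD/\epsilon)^{p/2-\beta}\operatorname{poly}(\ell)$. Moreover, approximating $\Delta_d$ within a factor $2^n$ is NP-hard for $p=1$. Both claims hold even if $\mathbb K$ and $\mathbb Y$ are boxes, $H$ is a multiple of the identity, $A$ has full row rank and all sets $\Lambda^*(y)$ are nonempty and compact.

*Proof:* Take a formula with $C\ge1$ nonempty clauses. After padding, it has $ps$ variables, where $s=\lceil n_v/p\rceil$. We index them by $(k,j)$ with $1\le k\le p$ and $0\le j<s$.

*Step 1: A circuit.* Let $\mathbb Y=[-1,1]^p$ and $t_{k,0}=y_k$. Define the gates

$$\begin{aligned}t_{k,j}&=\max\{2t_{k,j-1}-1,\,-2t_{k,j-1}-1\},&&1\le j<s,\\ c_l&=\max\{\pm2^{s-j}t_{k,j}\},&&1\le l\le C,\\ c_0&=\max\{-c_1,\dots,-c_C\},\\ o&=\max\{0,\,-c_0-\tfrac12\}.\end{aligned}$$

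The maximum for $c_l$ runs over the literals of clause $l$, with a minus sign for negated variables. All gate values have modulus at most $2^s$.

Suppose the formula is unsatisfiable. For any $y$, set variable $(k,j)$ to true exactly if $t_{k,j}>0$. Some clause $l$ is violated, so $c_l\le0$ and $c_0\ge0$.

Suppose instead that the signs $\varsigma_{k,j}\in\{\pm1\}$ encode a satisfying assignment. Put $t_{k,s}=0$ and $t_{k,j}=\varsigma_{k,j}(1+t_{k,j+1})/2$. These values obey the gate equations. Both $|t_{k,j}|$ and $1-|t_{k,j}|$ are at least $(1-|t_{k,j+1}|)/2$, so both are at least $2^{j-s}$. At the resulting parameter $y^\circ$ we have $c_l\ge1$ for all $l\ge1$, and hence $o\ge\frac12$.

*Step 2: The quadratic program.* Introduce a variable $\zeta_q$ for every gate $q$. For every affine piece $\alpha_\kappa(y,\zeta)$ in the maximum defining a gate $q(\kappa)$, introduce a slack $\sigma_\kappa$ and the constraint

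$$\chi_\kappa\big(\zeta_{q(\kappa)}-\alpha_\kappa(y,\zeta)\big)-\sigma_\kappa=0. \tag{10}$$

Here $\chi_\kappa=1$, except that $\chi_*=1/S$ for the piece $\alpha_*=-c_0-\frac12$. The number $S\ge1$ is fixed in Step 4. With $z=(\zeta,\sigma)\in\mathbb R^n$, the matrix $A$ has full row rank and $1\le\|A\|\le2^sn$. Put

$$\omega=4^{-s},\quad U=2^{s+2},\quad\xi=\frac\omega{2nU^2},\quad H=\xi I,\quad L=\frac{4^sn^2}\xi,\quad\epsilon=\frac\omega8 .$$

Let $\mathbb K$ be the box $|\zeta_q|\le U$, $0\le\sigma_\kappa\le U$.

Let $a_{q'q}$ be the largest modulus of a coefficient with which $q$ enters a piece of gate $q'$. The slacks have no linear cost. The gates have the linear costs

$$g_q=\omega+2\sum_{q'}a_{q'q}\,g_{q'}, \tag{11}$$

defined backwards from $o$. We use (11) to define auxiliary numbers $g_{k,0}$ for the inputs as well. Then $g_o=\omega$, $g_{c_0}=3\omega$ and $g_{c_l}=7\omega$. Moreover, with $g_{k,s}=0$,

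$$g_{k,j}\le4g_{k,j+1}+15C\,2^{s-j}\omega .$$

It follows that $g_{k,j}\le15C\omega\sum_{l=j}^{s-1}4^{l-j}2^{s-l}\le15C\,4^{-j}$. Thus all numbers (11) are at most $15C$.

*Step 3: Its solution and multipliers.* Let $z^\circ$ consist of the gate values at $y$ and the slacks given by (10). This point is feasible, and only bounds $\sigma_\kappa\ge0$ can be active at it.

Eliminate $\sigma$ from $\frac\xi2\|z\|^2$ by (10), and let $\varepsilon_q$ be the partial derivative at $z^\circ$ with respect to a gate or input $q$. Then $|\varepsilon_q|\le\xi(U+m2^sU)\le\omega/2$.

Write $\lambda_\kappa=\xi\sigma^\circ_\kappa-\nu_\kappa/\chi_\kappa$. The point $z^\circ$ minimizes the Lagrangian over $\mathbb K$ exactly if $\nu\ge0$, $\nu_\kappa=0$ for every piece that does not attain its maximum, and

$$\sum_{\kappa:\,q(\kappa)=q}\nu_\kappa=g_q+\varepsilon_q+\sum_\kappa\nu_\kappa\frac{\partial\alpha_\kappa}{\partial\zeta_q}\qquad\text{for all gates }q. \tag{12}$$

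Suppose the left hand side is at most $2g_{q'}$ for all later gates $q'$. By (11), the right hand side for $q$ then lies in $(0,2g_q)$, and it can be assigned to a maximal piece of $q$. Backward induction shows that these conditions have a solution, and that every solution satisfies $\sum_{q(\kappa)=q}\nu_\kappa\le2g_q$. Hence $z^\circ$ is optimal, and $\Lambda^*(y)$ is nonempty and compact.

The $k$th entry of the subgradient $-B^T\lambda$ is $\varepsilon_{k,0}+\sum_\kappa\nu_\kappa\,\partial\alpha_\kappa/\partial y_k$. Its modulus is at most $g_{k,0}\le15C$. We may therefore take $G=15Cp$ and $D=p$, which gives

$$GD/\epsilon=120\,Cp^2\,4^s. \tag{13}$$

*Step 4: The two cases.* Put $I_0=1000\,Cn^216^s$ and $S=2(2^nI_0)^2/\omega$. The instance has length polynomial in $n_v$ and $C$.

If the formula is unsatisfiable, the piece $\alpha_*$ is never maximal, so $\nu_*=0$. All multiplier entries then have modulus at most $\xi U+30C\le31C$. Hence $\Delta_d\le31C\sqrt n$. Since $\sqrt{L/\epsilon}=16n^{3/2}16^s$, we get $\max\{6,i_\Delta\}\le I_0$. A competitive procedure returns at most $2^nI_0$.

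If the formula is satisfiable, consider $z^\circ$ at $y^\circ$, with output value $o^\circ\ge\frac12$. Set the output variable and the slack of its zero piece to zero. This lowers the cost by at least $\omega o^\circ$ and violates only row $*$, by $o^\circ/S$. Therefore

$$f^*(y^\circ)-d(\lambda;y^\circ)\ge o^\circ\big(\omega-\|\lambda\|/S\big)\qquad\forall\lambda .$$

Every dual $\epsilon$-solution at $y^\circ$ thus has norm larger than $S\omega/2=(2^nI_0)^2$.

On the other hand, $b(y^\circ)\in A\mathbb K$ implies

$$\frac{\|\nabla d\|}L\le\frac{\|A\|\operatorname{diam}\mathbb K}{L^*}\le2\xi U\sqrt n\le1 .$$

The momentum coefficients of Algorithm 1 lie in $[0,1]$, so $\|\lambda_i-\lambda_{i-1}\|\le i$ and $\|\lambda_i\|\le i^2$. Every lower iteration bound therefore exceeds $2^nI_0$.

A competitive procedure thus decides satisfiability. By (13), the stated running time is at most $2^{(1-2\beta/p)n_v}\operatorname{poly}(n_v,C)$, which contradicts SETH. Finally, $\Delta_d\le I_0$ in the first case and $\Delta_d>4^nI_0^2$ in the second. This proves the last claim. ■

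*Remark 3:* The proof is valid for every $L$ between $L^*$ and the value chosen in Step 2. Its instances belong to class (1). We do not claim that they are MPC problems with $p$ states.

### D. Certifying the Actual Number of Iterations

Theorem 2 retains whatever conservatism Lemma 2 has on the given problem. To remove it, we run the method on a grid and extend the outcome to nearby parameters. This requires stable iterates, and the fast gradient method can be exponentially unstable [24]. We therefore use Algorithm 2, with

$$\tau_i=\max\{1,2i/5\},\qquad T_i=\tau_1+\dots+\tau_i,\qquad T_0=0 .$$

For $i\ge2$ one checks that

$$T_i=\frac{i^2+i+4}5\ge\frac{(i+2)^2}8,\qquad\tau_i^2\le T_{i-1},\qquad\frac{\tau_i}{\tau_{i-1}}\le\frac43. \tag{14}$$

**Algorithm 2** Accelerated Primal-Dual Method

Start with $\lambda_0=\nu_0=r_0=0$ and any $z_0$. For $i=1,2,\dots$:

1. $\mu_i=\nu_{i-1}+\tau_ir_{i-1}/L$
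2. $z_i=\arg\min_{z\in\mathbb K}f(z)+\mu_i^TAz+\frac{T_{i-1}}{2\tau_i}\|z-z_{i-1}\|_H^2$
3. $r_i=Az_i-b(y)$ and $\nu_i=\nu_{i-1}+\tau_ir_i/L$
4. $\lambda_i=(T_{i-1}\lambda_{i-1}+\tau_i\mu_i)/T_i$

After scaling, line 2 is the inner problem of Algorithm 1 with a different linear term. In the MPC settings of [1, Section V], it is solved by the same projections.

*Lemma 4:* For $i\ge2$ and $y,y'\in\mathbb Y$, the iterates of Algorithm 2 satisfy

$$d(\lambda_i(y);y)\ge f_{T_i/L}(y),\qquad\|\lambda_i(y)-\lambda_i(y')\|\le\frac{27\,T_i}L\|B(y-y')\| .$$

In particular, by (2) and (14), $\max\{2,i_\Delta\}$ is a lower iteration bound for Algorithm 2 if $\Delta_d<\infty$.

*Proof:* The updates of $\mu_j$ and $\nu_j$ give

$$\tau_j\mu_j^Tr_j-\frac L2\big(\|\nu_j\|^2-\|\nu_{j-1}\|^2\big)=\frac{\tau_j^2}{2L}\big(\|r_{j-1}\|^2-\|r_j-r_{j-1}\|^2\big).$$

For $j=1$ the right hand side is $-\|r_1\|^2/(2L)$, which is canceled by the first term for $j=2$. With (14) we obtain, for $i\ge2$,

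$$\sum_{j=1}^i\Big(\tau_j\mu_j^Tr_j+\frac{T_{j-1}}{2L}\|r_j-r_{j-1}\|^2\Big)\ge\frac L2\|\nu_i\|^2. \tag{15}$$

Only linear updates were used, so (15) also holds for the differences of two runs.

The function $\phi_j(z)=\tau_j\big(f(z)+\mu_j^T(Az-b(y))\big)+\frac{T_{j-1}}2\|z-z_{j-1}\|_H^2$ has Hessian $T_jH$. Hence

$$\phi_j(z)\ge\phi_j(z_j)+\frac{T_j}2\|z-z_j\|_H^2\qquad\forall z\in\mathbb K. \tag{16}$$

Sum (16) over $j\le i$, apply $\|Av\|^2\le L\|v\|_H^2$ and (15), and minimize over $z$. This gives

$$T_i\,d(\lambda_i;y)\ge\sum_{j=1}^i\tau_jf(z_j)+\frac L2\|\nu_i\|^2 .$$

For $\bar z=\sum_j\tau_jz_j/T_i$ we have $\nu_i=T_i(A\bar z-b(y))/L$. Convexity of $f$ proves the first claim.

Let $\delta$ denote the difference between the runs at $y$ and $y'$. Apply (16) to each run at the minimizer of the other, and add. Then

$$\begin{aligned}\tau_j\,\delta\mu_j^TA\,\delta z_j&\le T_{j-1}\,\delta z_j^TH\,\delta z_{j-1}-T_j\|\delta z_j\|_H^2\\&\le\frac{T_{j-1}}2\|\delta z_{j-1}\|_H^2-\frac{T_j}2\|\delta z_j\|_H^2-\frac{T_{j-1}}2\|\delta z_j-\delta z_{j-1}\|_H^2 .\end{aligned}$$

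Since $A\,\delta z_j=\delta r_j+\delta b$ for $j\ge1$, summation and (15) yield

$$\frac L2\|\delta\nu_j\|^2\le T_j\|\delta\lambda_j\|\,\|\delta b\|,\qquad j\ge2. \tag{17}$$

Also $\delta\nu_1=-\delta b/L$, because $z_1$ does not depend on the parameter.

Let $\bar\nu=\max_{j\le i}\|\delta\nu_j\|$. We have $\mu_1=0$ and $\mu_j=\nu_{j-1}+\frac{\tau_j}{\tau_{j-1}}(\nu_{j-1}-\nu_{j-2})$ for $j\ge2$. By (14), $\|\delta\mu_j\|$ and hence $\|\delta\lambda_j\|$ are at most $\frac{11}3\bar\nu$ for $j\le i$. Now (17) gives $\bar\nu\le\frac{22}3T_i\|\delta b\|/L$, and $\frac{11}3\cdot\frac{22}3<27$. ■

Write $e_i(y)=f^*(y)-d(\lambda_i(y);y)$ for the error of Algorithm 2. Its actual worst-case count is

$$i^\star(\epsilon)\triangleq\min\{i\ge2\mid e_i(y)\le\epsilon\ \ \forall y\in\mathbb Y\},$$

which is finite by Lemmas 1 and 4. This count refers to a solver that stops after exactly $i$ iterations. No lower iteration bound $i_{\min}\ge2$ is smaller.

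*Theorem 4:* Let $\mathbb Y$ be a polytope given by $n_Y$ inequalities, let $B\ne0$, and let $\eta\in(0,1)$. Cut $\mathbb Y$ into cells by a lattice of cubes of diameter

$$h_i=\frac{\eta\sqrt{2L\epsilon}}{54\,T_i\|B\|},$$

and let $\mathbb V_i$ be the set of vertices of these cells. Let $\tilde\imath$ be the first $i\ge2$ with $e_i(v)\le(1-\eta)\epsilon$ for all $v\in\mathbb V_i$. Then $\tilde\imath$ iterations of Algorithm 2 give a dual $\epsilon$-solution for every $y\in\mathbb Y$, and

$$i^\star(\epsilon)\le\tilde\imath\le i^\star\big((1-\eta)\epsilon\big).$$

For fixed $p$, the total number of tested points is

$$O\Big(n_Y^p\,\tilde\imath\,\Big(1+\frac{\tilde\imath^{\,2}\|B\|D}{\eta\sqrt{L\epsilon}}\Big)^p\Big).$$

Each requires one solution of (1) and at most $\tilde\imath$ iterations.

*Proof:* Put $\Gamma(\lambda,y)=f^*(y)-d(\lambda;y)$. This function is convex in $y$. In $\lambda$ it is nonnegative with an $L$-Lipschitz gradient, so $\|\nabla_\lambda\Gamma\|^2\le2L\Gamma$. The quadratic upper bound on $\Gamma$ then gives

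$$\sqrt{\Gamma(\lambda',y)}\le\sqrt{\Gamma(\lambda,y)}+\sqrt{L/2}\,\|\lambda'-\lambda\| .$$

Suppose $i$ passes the test, and let $y\in\mathbb Y$. By convexity, some vertex $v$ of a cell containing $y$ satisfies $e_i(y)\le\Gamma(\lambda_i(y),v)$. With Lemma 4,

$$\sqrt{e_i(y)}\le\sqrt{e_i(v)}+\frac{27\,T_i\|B\|h_i}{\sqrt{2L}}\le\Big(\sqrt{1-\eta}+\frac\eta2\Big)\sqrt\epsilon\le\sqrt\epsilon .$$

Conversely, $i^\star((1-\eta)\epsilon)$ passes the test. For each $i$ there are at most $(2+2\sqrt p\,D/h_i)^p$ cells, each with at most $(n_Y+2p)^p$ vertices. Summing over $i\le\tilde\imath$ gives the count. ■

## V. COMPLEXITY CERTIFICATION FOR MPC

Consider the regulation problem

$$\begin{aligned}J^*(x)\triangleq\min\ &\tfrac12x_N^TQ_Nx_N+\tfrac12\sum_{k=0}^{N-1}\big(x_k^TQx_k+u_k^TRu_k\big)\\ \text{s.t. }&x_{k+1}=A_dx_k+B_du_k,\quad(x_k,u_k)\in\mathbb X\times\mathbb U,\quad k=0,\dots,N-1,\\&x_N\in\mathbb X_f,\quad x_0=x,\end{aligned}$$

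with positive definite weights and compact convex constraint sets. Stacking states and inputs as in [1] gives (1) with $y=x$. Thus $p$ is the state dimension and does not grow with the horizon $N$.

Let $\mathbb X_a\supseteq\mathbb B[0;r_a]$, $r_a>0$, be a compact convex set of feasible initial states on which $J^*\le\bar J$. Take $\mathbb Y=\vartheta\,\mathbb X_a$ with $0<\vartheta<1$. The ball of radius $(1-\vartheta)r_a$ around any point of $\mathbb Y$ lies in $\mathbb X_a$. Since $0\le J^*\le\bar J$ there, the subgradient inequality shows that

$$G=\frac{\bar J}{(1-\vartheta)r_a} \tag{18}$$

satisfies Assumption 3. Certification then takes four steps:

1) Compute $L\ge L^*$, the radius $D$ and the constant (18).
2) Build the grid $\mathbb W$ with $\eta=\frac14$, and solve (7) at its points.
3) Find $\hat\imath$ from (8) and (9) by doubling and bisection.
4) If $\mathbb Y$ is a polytope and $\hat\imath$ exceeds the iteration budget, test Algorithm 2 by Theorem 4.

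### Example: Complexity Certification for a Scalar System

Let $x_{k+1}=\frac12x_k+u_k$ with unit weights, $\mathbb X=\mathbb X_f=[-1,1]$ and $\mathbb U=[-0.1,0.1]$. Take $\mathbb Y=[-0.9,0.9]$ and $\epsilon=10^{-2}$. This system is simple enough to compare the guarantees in closed form.

The input $u=0$ shows that $J^*(x)\le\frac23x^2$ on $[-1,1]$. Hence (18) gives $G=20/3$, and (6) gives $|\mathbb W|\le152$ for every horizon.

The state block $A_x$ of $A$ is the identity minus half a shift. Thus $\|A_x\|\le\frac32$ and $\|A_x^{-1}\|\le2$, and $L=3.25$ is admissible. For $x\in\mathbb Y$ the state bounds are inactive, so $A_x^T\lambda^*=-(x_0,\dots,x_N)$. It follows that $\|\lambda^*\|\le2\sqrt{2J^*(x)}<2.079$. Theorem 2 therefore guarantees that the procedure returns $\hat\imath\le73$ for all $N$, although it never uses this multiplier estimate.

In [1, Corollary 2] we have $\bar v_{\max}\ge N+1$, and the row $x_0=x$ forces $\tilde r_{\min}\le0.1$. With the same $L$, that certificate is at least $360(N+1)-2$, which exceeds $5700$ for $N=15$.

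We have not run numerical experiments. For the ball on plate system of [1], where $p=2$, the grid has $O(1+GD/\epsilon)$ points. If the sampled value of $\Delta_d$ reported there is close to the true one, Theorem 2 recovers about two of the three orders of magnitude that were lost.

## REFERENCES

[1] S. Richter, M. Morari, and C. N. Jones, "Towards computational complexity certification for constrained MPC based on Lagrange relaxation and the fast gradient method," in *IEEE Conference on Decision and Control*, 2011, pp. 5223–5229.

[2] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Springer, 2004.

[3] S. Richter, C. N. Jones, and M. Morari, "Certification aspects of the fast gradient method for solving the dual of parametric convex programs," *Mathematical Methods of Operations Research*, vol. 77, 2013.

[4] P. Giselsson, "Execution time certification for gradient-based optimization in model predictive control," in *IEEE Conference on Decision and Control*, 2012.

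[5] P. Patrinos and A. Bemporad, "An accelerated dual gradient-projection algorithm for embedded linear model predictive control," *IEEE Transactions on Automatic Control*, vol. 59, 2014.

[6] D. Kim and J. A. Fessler, "Optimized first-order methods for smooth convex minimization," *Mathematical Programming*, vol. 159, 2016.

[7] Y. Drori, "The exact information-based complexity of smooth convex minimization," *Journal of Complexity*, vol. 39, 2017.

[8] V. Ranjan and B. Stellato, "Verification of first-order methods for parametric quadratic optimization," arXiv:2403.03331.

[9] V. Ranjan, J. Park, S. Gualandi, A. Lodi, and B. Stellato, "Exact verification of first-order methods via mixed-integer linear programming," arXiv:2412.11330.

[10] D. Arnström and D. Axehill, "A unifying complexity certification framework for active-set methods for convex quadratic programming," arXiv:2003.07605.

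[11] Y. Nesterov, "Excessive gap technique in nonsmooth convex minimization," *SIAM Journal on Optimization*, vol. 16, 2005.

[12] B. Grimmer and A. L. Wang, "Implicit primal-dual guarantees in unconstrained first-order minimization," arXiv:2607.20875.

[13] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *Journal of Approximation Theory*, vol. 10, 1974.

[14] J. Giesen, J. Müller, S. Laue, and S. Swiercy, "Approximating concavely parameterized optimization problems," in *Advances in Neural Information Processing Systems*, 2012.

[15] F. M. Pirani, "DC decompositions and cutting-plane approximation: geometry and complexity," arXiv:2609.28319.

[16] J.-B. Hiriart-Urruty, "How to regularize a difference of convex functions," *Journal of Mathematical Analysis and Applications*, vol. 162, 1991.

[17] K. Sun and X. A. Sun, "Algorithms for difference-of-convex (DC) programs based on difference-of-Moreau-envelopes smoothing," arXiv:2104.01470.

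[18] X. Li, K. Liu, and K. You, "APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs," arXiv:2606.03862.

[19] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *Journal of Mathematical Imaging and Vision*, vol. 40, 2011.

[20] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM Journal on Imaging Sciences*, vol. 2, 2009.

[21] C. Park, J. Park, and E. K. Ryu, "Factor-$\sqrt2$ acceleration of accelerated gradient methods," *Applied Mathematics and Optimization*, vol. 88, 2023.

[22] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Computational Mathematics and Mathematical Physics*, vol. 20, 1980.

[23] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *Journal of Computer and System Sciences*, vol. 62, 2001.

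[24] A. Attia and T. Koren, "Algorithmic instabilities of accelerated gradient descent," in *Advances in Neural Information Processing Systems*, 2021.
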